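\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arccot}{arccot}

\title{Collision-Free Surveillance of a Faster Evader by a Differential Drive Robot: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Differential Drive Robot (DDR) tries to keep a faster Omnidirectional Agent (OA) within sensor range for as long as it can. Saavedra and Ruiz derived motion strategies for this game from necessary conditions and found Dispersal, Transition, Universal and Focal surfaces. We give an elementary proof of their solution, after correcting the motion on the Universal surface. One formula describes all tributary trajectories, and optimality reduces to Isaacs' equation and two inequalities in one variable. For every speed ratio above one, sampled state feedback guarantees the resulting escape time to each player, up to an arbitrarily small error, in all collision-free plays. For speed ratios of at least $\sqrt2$ the OA can also prevent collisions, so this time is the value of the game with a solid robot. We also determine exactly when each surface appears.
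\end{abstract}

\section{Introduction}

A robot with a sensor of bounded range cannot watch a faster agent forever, but it can delay the agent's escape. Saavedra and Ruiz \cite{SR} posed this problem as a zero-sum game between a Differential Drive Robot (DDR) and an Omnidirectional Agent (OA). Their main result is a description of the time-optimal strategies, with up to four classes of singular surfaces. They obtain it by Isaacs' method \cite{Isaacs}, integrating state and costate equations backward for one family of trajectories after another. The covering of the playing space is shown in plots, and sufficiency is not verified.

Two observations lead to a short and complete proof. First, while the DDR rotates in place, the OA runs along a line at a fixed distance from the DDR's center. With the range as independent variable, all tributary families then obey one formula, and covering becomes a question of monotonicity on a circle. Second, the escape time has corners only on the robot's two axes. Each corner hinders only one player, who can round it off. We need no costate equations, no viscosity solutions and no separate strategy argument for each singular surface.

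Two qualifications are needed. The trajectories in \cite{SR} are cut off at the robot's body, and no rule for contact is given. Accordingly, our result for all speed ratios concerns collision-free plays; for ratios of at least $\sqrt2$ we also solve the game in which the OA must keep out of the body. In addition, the result of \cite{SR} cannot be proved exactly as stated, because the radial chase that it prescribes on the Universal surface is not optimal. We prove the corrected statement and list the differences in Section~\ref{sec:examples}.

\subsection{Previous work}

The game with a slower OA is studied in \cite{Ruiz22}. The primary solution, the Transition surface, the critical point and the partition into four regions that we use are those of \cite{SR}, which builds on \cite{Ruiz22}. We know of no earlier proof of optimality for the faster OA.

A robot rotating in place resembles the pursuer in the Lady in the Lake game \cite{BO}. The polar form of a straight run is classical there. Von Moll and Pachter \cite{VMP} found a focal line in that game whose motion and tributaries have the same form as ours.

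Ruiz \cite{RuizCone} verifies the solution of a different game, with a conic sensor and an evader no faster than the DDR. That paper uses the same Hamiltonian, the constant distance mentioned above, sampled strategies and a layer around the front axis. It also contains the speed $\nu\sqrt{1+y^{-2}}-1$ for motion along that axis, which reappears on our Universal surface. Sampled feedback goes back to Krasovskii and Subbotin \cite{KS}, and singular arcs are treated as limits of nearly optimal play in \cite{LO}. We use these ideas, but assume no result from these works.

\subsection{Main contributions}

\begin{enumerate}[itemsep=0pt]
\item We prove that the corrected strategies are optimal in collision-free plays for every faster OA, and that they give the value with a solid robot for speed ratios of at least $\sqrt2$.
\item We find the correct motion on the Universal surface, and its lower end, left open in \cite{SR}.
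\item We give explicit conditions for the appearance of each singular surface.
\end{enumerate}

\section{Problem definition}

The DDR is a disc of radius $b$ with wheel speeds $|u_1|,|u_2|\le V_r^{\max}$ and sensor range $r_d>b$. The OA has maximum speed $V_a^{\max}>V_r^{\max}$. Choose units with $b=V_r^{\max}=1$, and write
\[
\nu=\rho_v=V_a^{\max}/V_r^{\max}>1,\qquad R=1/\rho_d=r_d/b>1 .
\]
Let $z=(x,y)$ be the OA's position in the frame of the DDR, whose heading is the $y$-axis. Angles are measured clockwise from that axis: $n(\alpha)=(\sin\alpha,\cos\alpha)$ and $z=r\,n(\phi)$. With $v=(u_1+u_2)/2$, $\omega=(u_2-u_1)/2$ and the OA's velocity $w$, the motion is
\begin{equation}\label{eq:dyn}
\dot z=f=\omega\,(y,-x)-(0,v)+w,\qquad |v|+|\omega|\le1,\quad |w|\le\nu .
\end{equation}
The playing space is the annulus $\Omega=\{1\le r\le R\}$, and a \emph{collision} means $r<1$. The game ends when $r=R$. The OA minimizes the duration and the DDR maximizes it. The game is symmetric in both axes, so we work in $Q=\Omega\cap\{x,y\ge0\}$ and extend everything by reflection.

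A player with a \emph{sampled strategy} reads the state at times $0,h,2h,\dots$ and holds a control in between; the OA holds its velocity relative to the ground. The opponent may use any measurable control. In \emph{radial flight}, the OA runs at full speed along a fixed line, directly away from the point that the DDR occupied when the flight began. After time $t$ the range has grown by at least $(\nu-1)t$, so the OA can always escape.

\section{Overview of the solution}

Define the critical point $c=(0,y_c)$ and the constants
\[
y_c=R/\nu,\qquad s_c=\arccot y_c,\qquad y_*\sqrt{1+y_*^2}=\nu,\qquad y_d=\min(y_*,y_c).
\]
The solution has four families of trajectories. On a \emph{tributary}, the DDR rotates in place with $\omega=-1$ and the OA runs straight at full speed.

\begin{enumerate}[label=\Roman*.,itemsep=2pt]
\item \emph{Primary trajectories.} The DDR drives forward and $w=\nu n(s)$, where $0\le s\le\pi/2$. With time $\tau$ to go,
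\begin{equation}\label{eq:primary}
z=(0,\tau)+(R-\nu\tau)\,n(s),\qquad 0\le\tau\le\min(y_c,\cot s).
\end{equation}
Those with $s\le s_c$ start at $c$.

\item \emph{Tributaries of the Transition surface} (TS). The TS consists of the points $Z(s)$ given by \eqref{eq:primary} with $\tau=\cot s$ and $s_c\le s\le\pi/2$. It joins $c$ to $(R,0)$.

\item \emph{Tributaries of the Universal surface} (US). The US is the segment $x=0$, $y_d\le y\le y_c$. Below $c$, the OA takes the heading $\arccot y$, and the DDR uses $\omega=-\nu/(y\sqrt{1+y^2})$ and $v=1-|\omega|$. This is admissible because $y\ge y_*$, and it gives
\begin{equation}\label{eq:US}
\dot x=0,\qquad \dot y=\nu\sqrt{1+y^{-2}}-1 .
\end{equation}

\item \emph{Tributaries of the Focal surface} (FS). The FS is the segment $y=0$, $1\le x\le x_f$, where $x_f<\sqrt\nu$ is determined in Section~\ref{sec:FS}. It is absent if $x_f=1$. On it $\omega=-1$ and the OA takes the heading $\pi/2+\arcsin(x/\nu)$, so
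\begin{equation}\label{eq:FS}
\dot y=0,\qquad \dot x=\sqrt{\nu^2-x^2}.
\end{equation}
From $(x_f,0)$ the play continues along a tributary of type II or III.
\end{enumerate}

\begin{theorem}\label{thm}
Let $\nu>1$ and $R>1$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Families I--IV divide $Q$ into at most four regions, and the time to go along them is a continuous function $V$. Besides the TS, the US and the FS, the only singular surfaces are the Dispersal surfaces (DS) $\{y=0,\ x_f<x<R\}$ and $\{x=0,\ 1\le y<y_d\}$.
\item For every initial state $z\in\Omega$ and every $\varepsilon>0$, there are sampled strategies with the following guarantees, which hold unless a collision occurs first. The DDR prevents escape before time $V(z)-\varepsilon$. The OA escapes by time $V(z)+\varepsilon$, always moving away from the DDR's center ($w\cdot z>0$).
\item If $\nu\ge\sqrt2$, the OA's strategy can be chosen so that no collision occurs, whatever the DDR does. Hence $V$ is the value of the game in which the OA must keep out of the DDR's body.
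\end{enumerate}
\end{theorem}

The strategies in (b) use the controls of I--IV outside thin wedges around the axes, except that the OA finishes by radial flight if it comes close to $\pm c$.

\section{Motion strategies}

We first reduce optimality to three properties of $V$. Then we construct $V$ and check them.

\subsection{Optimal controls}

For a vector $q=a\,n(\phi)+k\,n'(\phi)$ with radial and angular components $(a,k)$, put
\begin{equation}\label{eq:S}
S(z,q)=S(z,a,k)=\max_w\min_{v,\omega}\,q\cdot f
=\nu\sqrt{a^2+k^2}-\max\bigl(r|k|,\,|a\cos\phi-k\sin\phi|\bigr).
\end{equation}
The controls enter \eqref{eq:dyn} separately, so neither optimal choice depends on the other.

\begin{lemma}\label{lem:verify}
Let $V\ge0$ be continuous on $Q$, zero on $r=R$, and $C^1$ with bounded gradient on $Q\setminus\{c\}$, with $V(c)=y_c$ if $c\in Q$. Let $(a,k)$ be the components of $-\nabla V$. Suppose that, for all $\theta\in[0,1]$,
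\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\inf a>0$, $k\ge0$ and $S(z,a,k)=1$;
\item $S(z,a,\theta k)\le1$ on $\phi=0$, including for every limit of $(a,k)$ at $c$;
\item $S(z,a,\theta k)\ge1$ on $\phi=\pi/2$.
\end{enumerate}
Then parts (b) and (c) of Theorem~\ref{thm} hold for $V$.
\end{lemma}

\begin{proof}
We choose small numbers $\eta$, $\delta$ and $h$, in that order. Let $\chi(\phi)=(\phi^2+\delta^2)/(2\delta)$ for $\phi\le\delta$ and $\chi(\phi)=\phi$ otherwise. Thus $\chi>0$, $0\le\chi'\le1$ and $\chi'(0)=0$. In polar coordinates, set
\[
W_1=V\bigl(r,\chi(\phi)\bigr),\qquad W_2=V\bigl(r,\tfrac\pi2-\chi(\tfrac\pi2-\phi)\bigr),\qquad q_i=-\nabla W_i .
\]
Both functions are nonnegative, vanish on $r=R$, and tend uniformly to $V$ as $\delta\to0$. In the modified wedge, $q_i$ has components $(a,\chi'k)$, with $(a,k)$ evaluated at a point of that wedge on the same circle. By (i)--(iii) and compactness, for small $\delta$,
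\begin{equation}\label{eq:approx}
S(z,q_1)\le1+\eta,\qquad S(z,q_2)\ge1-\eta .
\end{equation}
After reflection, $W_1$ is $C^1$ across the $y$-axis and $W_2$ is $C^1$ across the $x$-axis. Since $k\ge0$, the remaining corner of $W_1$ is convex and that of $W_2$ is concave. So, with either one-sided gradient at a corner,
\begin{equation}\label{eq:taylor}
\begin{aligned}
W_1(z')-W_1(z)&\ge-q_1(z)\cdot(z'-z)-o(|z'-z|),\\
W_2(z')-W_2(z)&\le-q_2(z)\cdot(z'-z)+o(|z'-z|).
\end{aligned}
\end{equation}
These estimates are uniform in $\Omega$, the second for $z$ at distance at least $\eta$ from $\pm c$.

At each sample, the DDR picks a control that minimizes $q_1\cdot f$. By \eqref{eq:approx} and \eqref{eq:taylor}, for small $h$, $W_1$ drops by at most $(1+2\eta)t$ in the next $t\le h$ units of time. Escape from $z$ therefore takes at least $W_1(z)/(1+2\eta)$.

The OA picks $w=\nu q_2/|q_2|$, and $W_2$ drops by at least $(1-2\eta)t$. Since $\inf a>0$, we have $w\cdot z>0$ throughout the step. If a sample lies within $\eta$ of $\pm c$, the OA switches to radial flight. There $W_2=y_c+O(\eta)$, and the flight lasts at most $(R-y_c+\eta)/(\nu-1)=y_c+O(\eta)$. In either case the game ends by time $W_2(z)/(1-2\eta)+O(\eta)$. This proves (b).

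Now let $\nu\ge\sqrt2$. For $a,k\ge0$ and $z\in Q$, the function $S$ is nondecreasing in $a$. Indeed, the maximum in \eqref{eq:S} grows with $a$ only where $a\cos\phi-k\sin\phi\ge rk$. There $a\ge k$, so $\partial_aS\ge\nu/\sqrt2-1\ge0$. The OA begins with radial flight for time $\eta$, at a cost $O(\eta)$. It then plays as above with $W_2+G(r)$ in place of $W_2$, where $G$ is $C^1$ and nonincreasing, $G=0$ for $r\ge1+(\nu-1)\eta$, and $G(1)>\max V$. Adding $G$ only increases $a$, so \eqref{eq:approx} persists. For small $h$, $W_2+G$ never exceeds its starting value, which is at most $\max V$. Hence the state cannot return to $r=1$.
\end{proof}

We describe a heading $\alpha$ of the OA by
\[
\ell=r\sin(\alpha-\phi),\qquad p=r\cos(\alpha-\phi).
\]
Thus $\ell$ is the signed distance from the DDR's center to the OA's line of motion. The vector $n(\alpha)$ has components $(p/r,\ell/r)$, so $S(z,-\nabla V)=1$ will follow from
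\begin{equation}\label{eq:grad}
-\nabla V=\frac{n(\alpha)}{\nu-\max(\ell,|\cos\alpha|)},\qquad \ell\ge0 .
\end{equation}
The optimal heading is then $\alpha$. The DDR drives forward if $\ell\le\cos\alpha$ and rotates if $\ell\ge|\cos\alpha|$.

\subsection{Primary solution and Transition surface}

The polar angle $\phi_e$ of $Z(s)$ satisfies
\[
\cot\phi_e=\cot s\,\Bigl(1+\frac1{(R-\nu\cot s)\sin s}\Bigr).
\]
Hence $\phi_e'>0$ on $(s_c,\pi/2]$, and each ray of the quadrant meets the TS once. Let $P$ and $T$ be the parts of $Q$ radially outside and inside the TS. Points of the TS belong to both.

\begin{lemma}\label{lem:primary}
Each point of $P\setminus\{c\}$ lies on exactly one primary trajectory. The function $V=\tau$ is continuous on $P$. Away from $c$ it satisfies \eqref{eq:grad}, with $\alpha=s$, $\ell\le\cos\alpha$ and $p>0$.
\end{lemma}

\begin{proof}
The function $\tau\mapsto|z-(0,\tau)|+\nu\tau$ has slope at least $\nu-1$. It therefore equals $R$ at a unique $\tau\in[0,y_c]$, which depends continuously on $z$. For $z\ne c$, the equation in \eqref{eq:primary} then determines $s\in[0,\pi]$, and both $\tau$ and $s$ are smooth. The quantity $\cos s-\tau\sin s$ vanishes only on the TS and equals $\cos\phi$ on $r=R$. Following rays inward, we see that it is nonnegative on $P$. Thus $s\le\pi/2$ and $0\le\ell=\tau\sin s\le\cos s$, while $p=\tau\cos s+R-\nu\tau>0$. Finally, differentiating \eqref{eq:primary} gives
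\begin{equation}\label{eq:dprimary}
(\nu-\cos s)\,d\tau+n(s)\cdot dz=0,
\end{equation}
which is \eqref{eq:grad}.
\end{proof}

\subsection{Universal surface and tributary trajectories}

On a tributary the DDR's center is at rest, so $\ell$ is constant, $\dot p=\nu$ and $\dot\alpha=-1$. Let the subscript $e$ refer to the end point. For $1\le r\le r_e$, every tributary is given by
\begin{equation}\label{eq:trib}
\phi=\Phi:=\alpha_e+\frac{p_e-p}{\nu}-\arcsin\frac\ell r,\qquad
V=V_e+\frac{p_e-p}{\nu},\qquad p=\sqrt{r^2-\ell^2}.
\end{equation}
The OA arrives with the heading that it uses next, which gives the following data.
\begin{center}
\begin{tabular}{lllll}
\toprule
 & end point & $\alpha_e$ & $\ell$ & $p_e$\\
\midrule
TS & $Z(s)$ & $s$ & $\cos s$ & $\cot s\cos s+R-\nu\cot s$\\
US & $(0,\cot s)$ & $s$ & $\cos s$ & $\cot s\cos s$\\
FS & $(\nu\sin\gamma,0)$ & $\pi/2+\gamma$ & $\nu\sin^2\gamma$ & $\nu\sin\gamma\cos\gamma$\\
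\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:primary}--\eqref{eq:FS}, the three values of $V_e$ are
\[
\cot s,\qquad y_c+\int_{\cot s}^{y_c}\frac{dy}{\nu\sqrt{1+y^{-2}}-1},\qquad V(x_f,0)+\arcsin\frac{x_f}\nu-\gamma .
\]
In each case $0\le\ell<1$, so $\Phi$ is defined for all $r\ge1$. We treat it as a real number, not modulo $2\pi$. Differentiation gives
\begin{align}
\Phi_r&=\frac{\nu\ell-r^2}{\nu rp},\label{eq:Phir}\\
\text{TS:}\quad\Phi_s&=\Bigl(1-\frac{\cos s}\nu\Bigr)\Bigl(1+\csc^2s+\frac{\sin s}p\Bigr),\label{eq:PhiTS}\\
\text{US:}\quad\Phi_s&=1-\frac{(1+\csc^2s)\cos s}\nu+\Bigl(1-\frac{\cos s}\nu\Bigr)\frac{\sin s}p,\label{eq:PhiUS}\\
\text{FS:}\quad\Phi_\gamma&=2\cos^2\gamma\,\Bigl(1-\frac{p_e}p\Bigr).\label{eq:PhiFS}
\end{align}

\begin{lemma}\label{lem:cover}
Each $z\in T$ lies on exactly one tributary of the US or the TS, and its end point depends continuously on $z$.
\end{lemma}

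\begin{proof}
List these tributaries by their end points, going up the US to $c$ and then along the TS. The two rows of the table agree at $c$. Fix $r\in[1,R]$ and discard the US tributaries with $r_e<r$. We claim that, once $\Phi$ is nonnegative, it increases strictly along the list, with nonzero derivative wherever $\Phi>0$.

On the TS part this follows from \eqref{eq:PhiTS}. The US part matters only if $r<y_c$, and $s$ decreases along it. The right side of \eqref{eq:PhiUS} is strictly increasing in $s$, because $\sin s/p=\sin s/\sqrt{r^2-1+\sin^2s}$ is nondecreasing. So $\Phi$ is strictly convex in $s$. For an end point on the $y$-axis, $\nu\ell-r_e^2$ has the sign of $y_*-r_e$. There are two cases.
\begin{itemize}[itemsep=0pt]
\item If $r<y_d$, the first entry has $r_e=y_d\le y_*$. By \eqref{eq:Phir}, its angle increases to $0$ on $[r,y_d]$, so $\Phi<0$ at $r$.
\item If $y_d\le r<y_c$, the first entry has $r_e=r\ge y_*$ and $\Phi=0$. Differentiating $\Phi(\cot s,s)=0$ gives $\Phi_s=\csc^2s\;\Phi_r\le0$ there.
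\end{itemize}
In both cases convexity proves the claim.

The last entry has $\Phi=\pi/2+(R-r)/\nu\ge\pi/2$. If $r\le y_c$, the first has $\Phi\le0$. If $r>y_c$, the point of $T$ with least angle on our circle lies on the TS, so its own entry attains that angle. Hence each $z\in T$ satisfies $\Phi=\phi$ for exactly one entry. This assignment has a compact graph, so it is continuous.

It remains to check that $r\le r_e$. The continuous function $r-r_e$ on $T$ vanishes only at end points. On a ray with $\phi>0$, it thus vanishes only at the TS, where its radial derivative is $1+r_e'\Phi_r/\Phi_s=\phi_e'/\Phi_s>0$. It is therefore negative on the rest of the ray in $T$. The case $\phi=0$ follows by continuity.
\end{proof}

\subsection{Focal surface}\label{sec:FS}

Let $\ell(x)$ belong to the tributary that Lemma~\ref{lem:cover} assigns to $(x,0)$, and put $g(x)=x^2-\nu\ell(x)$. At a zero of $g$ we have $\Phi_r=0$. Implicit differentiation of $\Phi=\pi/2$, from either side, then gives $\ell'=0$, so $g'=2x>0$. Thus $g$ has at most one zero in $[1,R]$. Call it $x_f$, and set $x_f=1$ if there is none. Since $g(R)=R^2$ and $\ell<1$,
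\begin{equation}\label{eq:xf}
x_f<\min(R,\sqrt\nu),\qquad \nu\ell(x)<x^2\ \text{ for }x>x_f,\qquad x_f>1\iff\nu\ell(1)>1 .
\end{equation}

Suppose that $x_f>1$. The angle $\Phi^f$ of the tributary through $(x_f,0)$ increases on $[1,x_f]$ to its maximum $\pi/2$. By the uniqueness in Lemma~\ref{lem:cover}, the part of this arc in $Q$ meets neither the TS nor the US. The region radially inside it,
\[
F=\{z\in Q:\ r\le x_f,\ \phi\ge\Phi^f(r)\},
\]
therefore lies in $T$ and avoids both surfaces. In $F$ we replace the tributaries of Lemma~\ref{lem:cover} by those of the FS. The one ending at $(x_f,0)$ has $\ell=x_f^2/\nu$, so it is the arc $\Phi^f$ itself. For fixed $r$, as the end point moves from $(x_f,0)$ to $(r,0)$, the angle $\Phi$ increases strictly from $\Phi^f(r)$ to $\pi/2$, by \eqref{eq:PhiFS}. So these tributaries cover $F$ exactly once. Formula \eqref{eq:trib} now defines continuous functions $V$ and $\alpha$ on all of $T$.

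Whether or not the FS is present, a tributary followed forward from a point to which it is assigned stays in its region until its end. It keeps $\phi>0$ in between, because $\Phi_r$ can change sign only from positive to negative. It cannot cross the TS or the arc $\Phi^f$, by uniqueness. It cannot leave through the $x$-axis beyond $x_f$, where $\Phi_r<0$. Hence $V$ is the time to go.

\begin{lemma}\label{lem:grad}
Equation \eqref{eq:grad} holds in the interior of regions II--IV, and $\ell\ge|\cos\alpha|$ on $T$.
\end{lemma}

\begin{proof}
We have $\alpha=\phi+\arcsin(\ell/r)<\pi$ and $\alpha\ge\alpha_e$. If $\alpha\le\pi/2$, the tributary is of type II or III, and $\cos\alpha\le\cos\alpha_e=\ell$. Otherwise $|\cos\alpha|=\sin(\alpha-\pi/2)\le\ell/r\le\ell$.

The quantities $A=\alpha+p/\nu$ and $B=V+p/\nu$ are constant on each tributary. From $z=p\,n(\alpha)-\ell\,n'(\alpha)$ we get $n(\alpha)\cdot dz=dp+\ell\,d\alpha$, and therefore
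\[
(\nu-\ell)\,dV+n(\alpha)\cdot dz=(\nu-\ell)\,dB+\ell\,dA .
\]
The right side involves only the label $s$ or $\gamma$. So it vanishes identically if the left side vanishes along the curve of end points. On the TS, this is \eqref{eq:dprimary}. On the US it says that $\dot y=\nu\sec s-1$, which is \eqref{eq:US}. On the FS it says that $\dot x=\nu\cos\gamma$, which is \eqref{eq:FS}. Inside each region, $r$ and the label are smooth coordinates, so \eqref{eq:grad} follows.
\end{proof}

\subsection{Dispersal surfaces and optimality}

\begin{proof}[Proof of Theorem~\ref{thm}]
The definitions of $V$ and $\alpha$ agree on the boundaries between regions. So $V$ is continuous on $Q$, and the right side of \eqref{eq:grad} is continuous and bounded on $Q\setminus\{c\}$. It follows that $V$ is $C^1$ there, up to the boundary, and that \eqref{eq:grad} holds throughout. In particular, the TS is the only singular surface off the axes. On the $y$-axis above $c$ the heading is radial, so the reflected $V$ is $C^1$. From each point of the two segments in (a), the trajectory enters the open quadrant, and its mirror image is a second trajectory of the same duration. These segments are thus Dispersal surfaces. The rest of the axes consists of the US and the FS. By \eqref{eq:Phir}, tributaries meet the US transversally above $y_*$, and the FS tangentially. This proves (a).

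For (b) and (c), we check the three conditions of Lemma~\ref{lem:verify}.

(i) By the table, $\ell\le\cos s_c$ on $T$. On $P$ we have $\ell\le\min(y_c\sin s,\cos s)\le\cos s_c$. Hence $p/r\ge\sin s_c>0$, and (i) follows from \eqref{eq:grad}.

(ii) On $\phi=0$ we have $S=\nu\sqrt{a^2+k^2}-\max(rk,a)$, which increases with $k$ while $0\le rk\le a$. For $r\ge y_d$, and for all limits at $c$, the gradient lies in this range, because $\ell\le\cos\alpha$. For $r<y_d$, the function $S$ keeps increasing beyond this range, since there $\partial_kS\ge\nu/\sqrt{1+r^2}-r>0$. In both cases $S(z,a,\theta k)\le S(z,a,k)=1$.

(iii) On $\phi=\pi/2$ we have $S=\nu\sqrt{a^2+k^2}-rk$ for $k\ge0$, which is convex in $k$. Its slope at the actual gradient is $(\nu\ell-r^2)/r$. This is zero on the FS and nonpositive on the rest of the axis, by \eqref{eq:xf}. Hence $S(z,a,\theta k)\ge S(z,a,k)=1$.
\end{proof}

\begin{remark}
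Trajectories I--IV that start in $\Omega$ are collision-free if $\nu\ge\sqrt2$ or $R\ge\sqrt3$. Only the primary lines need checking, since $r$ increases on all other arcs. In $P$ we have $\ell\le\cos s\le\cos(s-\phi)\le p$, so $\dot r=\nu p/r-\cos\phi\ge\nu/\sqrt2-1$. As $r$ is convex along a line, this settles the case $\nu\ge\sqrt2$. Otherwise, $r^2\ge\tau^2+(R-\nu\tau)^2\ge R^2/(1+\nu^2)\ge1$. For the remaining parameters a primary line can cross the body, here as in \cite{SR}. If $R=\nu<\sqrt2$, the line with $s=\pi/4$ leaves $c=(0,1)$ with $\dot y<0$.
\end{remark}

\section{Characterization of the solution based on $\rho_v$ and $\rho_d$}

We say that a surface \emph{appears} if its part in $\Omega$ has positive length. Recall that $\nu=\rho_v$, $R=1/\rho_d$ and $y_*^2=(\sqrt{1+4\nu^2}-1)/2$.

\begin{proposition}\label{prop}
Let $\nu>1$, $R>1$ and $\beta=\arccos(1/\nu)$. In the solution of Theorem~\ref{thm}:
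\begin{enumerate}[label=\Alph*.,itemsep=0pt]
\item The TS and the horizontal DS always appear, and $c\in\Omega$ if and only if $\rho_v\rho_d\le1$.
\item The US appears if and only if $R>\nu\max(1,y_*)$.
\item The vertical DS appears if and only if $R>\nu>\sqrt2$.
\item The FS appears if and only if
\begin{equation}\label{eq:crit}
\cot\beta\cos\beta<\sin\beta+\nu(\pi-2\beta)<R-\sin\beta .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Parts A--C follow from the definitions, from $x_f<R$, and from the fact that $y_*>1$ exactly when $\nu>\sqrt2$.

By \eqref{eq:xf}, the FS appears exactly when the tributary that Lemma~\ref{lem:cover} assigns to $(1,0)$ has $s<\beta$. At $r=1$, formula \eqref{eq:trib} reads $\Phi=2s-\pi/2+(p_e-\sin s)/\nu$. The outer terms of \eqref{eq:crit} are the US and TS values of $p_e$ at $s=\beta$. So \eqref{eq:crit} says that
\[
\Phi^{\rm US}(1,\beta)<\pi/2<\Phi^{\rm TS}(1,\beta).
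\]
This condition and the appearance of the FS each force $s_c<\beta$, which we may therefore assume. If $\nu\le\sqrt2$, then $\cot\beta\ge1\ge y_*$. Both entries with $s=\beta$ then belong to the list for $r=1$, and the entries with $s<\beta$ are those between them. The monotonicity of $\Phi$ along the list gives D. If $\nu>\sqrt2$, every US entry has $s\le\pi/4<\beta$, so only the right inequality matters. The left one then holds automatically, since $\cot\beta\cos\beta<\sin\beta$.
\end{proof}

The OA's heading is radial only where $\ell=0$, that is, on the outer circle and on the $y$-axis from $c$ outward. However, $\sin(\alpha-\phi)\le\cos s_c\le R/\nu$ everywhere. For fixed $\rho_d$, the heading thus becomes radial as $\rho_v\to\infty$, as observed numerically in \cite{SR}.

\section{Examples}\label{sec:examples}

Take $\nu=2$ and $R=7$, the main example of \cite{SR}. Then $y_c=3.5$ and $y_*\approx1.25$, and \eqref{eq:crit} reduces to $R>\sqrt3+2\pi/3\approx3.83$. All four classes of singular surfaces appear.

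This example also shows why the US must be corrected. Equation (24) of \cite{SR} prescribes a radial chase there, with $\dot y=\nu-1$. From $(0,2)$ that gives the escape time $1.5+3.5=5$. The speed \eqref{eq:US} exceeds $1.08$ for $2\le y\le3.5$, so
\[
V(0,2)<3.5+1.5/1.08<4.9 .
\]
By Theorem~\ref{thm}(c), the OA escapes before time $4.9$ against every control of the DDR, without a collision. By running obliquely, it makes the DDR spend part of its wheel speed on turning.

Proposition~\ref{prop} corrects two statements in Section~5 of \cite{SR}. The FS can appear when $\rho_v\rho_d>1$: for $\nu=6$ the threshold for $R$ in \eqref{eq:crit} is below $4$, so $R=5$ is an example. Also, the US does appear for $\nu=1.5$ and $R=6$. Finally, two headings in Section~4 of \cite{SR}, printed as $b/y_u$ and $\arccos(-\rho_vx/b)$, should read $\arctan(b/y_u)$ and $\arccos(-x/(\rho_vb))$.

\section{Conclusions and future work}

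A single formula for the tributaries, its monotonicity on circles, and one inequality on each axis prove the corrected solution of the surveillance game. The result covers every faster OA in collision-free plays, and gives the value with a solid robot when $\rho_v\ge\sqrt2$. We have not solved the variant in which the DDR may ram an OA with $\rho_v<\sqrt2$, nor the one in which the OA may pass through the body. Neither is analyzed in \cite{SR}, and both may need further trajectories near the body.

\end{document}
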